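\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs,enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cd}{\mathscr{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}
\title{Steiner $3$-Designs and Exact Service Rates\\ for Linear Codes of Rate Tending to One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual distance bound on the aggregate service rate of $t$ data objects in a systematic linear code is attained when the minimum-weight dual codewords support a $(t+1)$-design. We show that such a design of strength three is compatible with both a vanishing storage overhead and a polynomially large service rate. For every prime power $q$ and every divisor $m\ge2$ of $q-1$, we construct an explicit infinite family of $q$-ary linear codes of length $n=r^m+1$ and redundancy at most $n^{\gamma}$, where $\gamma<1$ depends only on $q$ and $m$. The supports of their minimum-weight dual codewords are exactly the blocks of the spherical Steiner system $S(3,r+1,r^m+1)$. The parity-check matrix is the incidence matrix of this system weighted by a multiplicative character, and we determine its rank in the defining characteristic for every character. For every systematic generator matrix and every set of $t\le r^{m-2}+1$ data objects, we describe all achievable demand vectors supported on that set. The maximum aggregate service rate is $t+(n-t)/r$, which is of order $n^{1-1/m}$.
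\end{abstract}

\section{Introduction}
A distributed storage system uses redundancy for two purposes: to survive server failures, and to spread the requests for popular data over many servers. Since redundancy costs storage, one would like the rate $k/n$ of the underlying code to be close to one. The ability to spread requests is measured by the \emph{service rate region} (SRR), the set of demand vectors that the servers can meet together \cite{Aktas}.

For a systematic code of length $n$ and dual distance $d^\perp$, the First Dual Distance Bound of Alfarano, Ravagnani and Soljanin \cite{Alfarano} shows that $t$ data objects can be served at a total rate of at most
\begin{equation}\label{eq:bound}
t+\frac{n-t}{d^\perp-1}.
\end{equation}
Ly and Soljanin \cite{Ly} proved that this value is reached for $t=1$ if the minimum-weight dual codewords support a $2$-design. Yadav, Choudhary and Bhaintwal \cite{YCB} proved that it is reached for $t$ objects if they support a $(t+1)$-design, and they applied this criterion to many families of codes.

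The dimension $k$ does not appear in \eqref{eq:bound}, so it is natural to ask how much data a code satisfying the criterion can store. Apart from the Reed--Muller codes, every code listed in \cite{YCB} has $k\le 2d^\perp$. For such codes, an unbounded service rate forces $k/n\to0$. A binary Reed--Muller code has rate at most $1/2$ when $d^\perp\le\sqrt n$, and its rate tends to zero when $d^\perp\le n^{1/2-\varepsilon}$.

For a single object there is no such conflict. The codes whose parity checks are the lines of a finite geometry of fixed dimension and characteristic have rate tending to one. This follows from Hamada's rank formula \cite{Hamada}, and it is the phenomenon behind the lifted codes of Guo, Kopparty and Sudan \cite{GKS}. However, lines form only a Steiner $2$-design, and a code whose minimum-weight dual supports form such a design misses \eqref{eq:bound} for every pair of objects (Remark~\ref{rem:pairs}). Strength three is therefore the first case of interest.

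The classical Steiner systems of strength three are the spherical geometries $S(3,r+1,r^m+1)$, and much work has gone into finding codes that support them. Ding and Tang treated $r=3$ and $r=4$ \cite{DT,TD}. Liu \emph{et al.} \cite{Liu} obtained every $r$ from antiprimitive BCH codes, and the resulting storage codes have dimension $2r-2$. Recent related constructions appear in \cite{WWH,WQH}. Closest to our work are the twisted tensor product codes of Betten \cite{Betten}, the codes on twisted Segre varieties of Couvreur and Duursma \cite{CD}, and the twisted Veronese varieties of Durante, Longobardi and Pepe \cite{DLP}, whose smallest dependent sets lie on sublines. When the dependent sets are the blocks of $S(3,r+1,r^m+1)$, these tensor product constructions have dimension at most $(1+(r-1)/m)^m$. Their rate is thus asymptotically at most $m^{-m}$, and their alphabet grows with $r$.

We show that the spherical geometries occur as the minimum-weight dual supports of codes of rate tending to one over a \emph{fixed} alphabet, which may be any finite field other than $\F_2$. To our knowledge, no family of codes of rate tending to one was previously known whose minimum-weight dual codewords support a Steiner $3$-design with block size $o(n)$ and unbounded. In particular, for every $\varepsilon>0$ there are a finite field and a family of codes over it, of rate tending to one, that attain \eqref{eq:bound} for every fixed $t$ with a value exceeding $n^{1-\varepsilon}$.

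The ordinary incidence matrix of a spherical geometry has full column rank in the defining characteristic, so it defines the zero code. Our construction replaces its nonzero entries by values of a multiplicative character, and for suitable characters the rank falls to $o(n)$. We compute this rank by the analysis of digits and carries that Hamada \cite{Hamada} and Bardoe and Sin \cite{BS} used for subspaces of a projective space.

The rest of the paper is arranged as follows. Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:codes} we define the codes, identify their minimum-weight dual codewords (Theorem~\ref{thm:minwt}), and determine their dimension for every character (Theorem~\ref{thm:dim}). Section~\ref{sec:rate} contains the main result, the construction over a fixed alphabet (Theorem~\ref{thm:main}). There we also treat arbitrary $m$ over larger alphabets (Theorem~\ref{thm:all}), and we show that no choice of coefficients brings the redundancy below $(1-o(1))n^{1-1/(2m)}$ (Theorem~\ref{thm:lower}). In Section~\ref{sec:app} we determine the service rates (Theorem~\ref{thm:srr}) and give examples.

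\section{Preliminaries and Notation}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$. Let $\Cd$ be an $[n,k,d]$ linear code over $\F_q$, with dual code $\Cd^\perp$ and dual distance $d^\perp\ge2$. Its \emph{rate} is $k/n$ and its \emph{redundancy} is $n-k$. A generator matrix $G$ is \emph{systematic} if its first $k$ columns form the identity matrix. We allow the coordinates to be reordered, so any information set may be placed first.

The matrix $G$ stores $k$ data objects on $n$ servers of unit capacity. A set $R\subseteq[n]$ is a \emph{recovery set} for object $i$ if the columns indexed by $R$ span the $i$-th unit vector. Let $\mathcal R_i$ be the collection of inclusion-minimal recovery sets for object $i$.

\begin{definition}[\cite{Aktas}]
A demand vector $\boldsymbol\lambda\in\mathbb R_{\ge0}^k$ is \emph{achievable} if there are numbers $\lambda_{i,R}\ge0$, for $i\in[k]$ and $R\in\mathcal R_i$, such that
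\[
\sum_{R\in\mathcal R_i}\lambda_{i,R}=\lambda_i\quad(i\in[k]),\qquad
\sum_{i\in[k]}\ \sum_{R\in\mathcal R_i,\ v\in R}\lambda_{i,R}\le1\quad(v\in[n]).
\]
The second sum is the \emph{load} of server $v$. The SRR is the set of achievable vectors. For $I\subseteq[k]$, the maximum of $\sum_{i\in I}\lambda_i$ over the SRR is denoted by $(\sum_{i\in I}\lambda_i)^*$.
\end{definition}

Suppose that $G$ is systematic. If $R\in\mathcal R_i$ and $R\neq\{i\}$, then $i\notin R$ and $R\cup\{i\}$ is the support of a dual codeword, so $|R|\ge d^\perp-1$. Conversely, if $B$ is the support of a minimum-weight dual codeword and $i\in B$, then $B\setminus\{i\}\in\mathcal R_i$. Adding up the loads of all servers gives the following bound.

\begin{lemma}[\cite{Alfarano}]\label{lem:ddb}
If $G$ is systematic, then every achievable demand vector satisfies
\begin{equation}\label{eq:ddb}
\sum_{i\in[k]}\Big(\min\{\lambda_i,1\}+(d^\perp-1)\max\{\lambda_i-1,0\}\Big)\le n .
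\end{equation}
\end{lemma}
Each summand is nonnegative and is at least $1+(d^\perp-1)(\lambda_i-1)$. Hence \eqref{eq:bound} is an upper bound on $(\sum_{i\in I}\lambda_i)^*$ when $|I|=t$.

\begin{definition}
A \emph{$t$-design} is a collection of subsets of equal size, called blocks, of a set of points, such that all $t$-subsets of points lie in the same positive number of blocks. If this number is one, the block size is $\omega$ and there are $n$ points, the design is a \emph{Steiner system} $S(t,\omega,n)$.
\end{definition}

From now on, $p$ is a prime, $f\ge1$ and $m\ge2$ are integers, and
\[
r=p^f,\qquad Q=r^m,\qquad n=Q+1,\qquad \rho=\frac{r^m-1}{r-1}.
\]
A \emph{point} is a one-dimensional subspace of $\F_Q^2$. We identify the $n$ points with the servers, and we fix a spanning vector $\bv_P$ for each point $P$. For a basis $(\bu,\bw)$ of $\F_Q^2$, the \emph{circle} $B(\bu,\bw)$ consists of the $r+1$ points spanned by the nonzero vectors of $\F_r\bu+\F_r\bw$. The distinct circles form a Steiner system $S(3,r+1,r^m+1)$, called the \emph{spherical geometry} \cite{BJL}. In any Steiner system with these parameters, two points lie in exactly $\rho$ blocks, and these blocks partition the remaining points.

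We use two standard facts. First, with the convention $0^0=1$, for every integer $j\ge0$ we have
\begin{equation}\label{eq:power}
\sum_{\alpha\in\F_r}\alpha^j=\begin{cases}-1&\text{if $j>0$ and $(r-1)\mid j$},\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Second, by Lucas' theorem, $\binom a{a'}\not\equiv0\pmod p$ if and only if every base-$p$ digit of $a'$ is at most the corresponding digit of $a$.

\section{Linear Codes from Spherical Geometries}\label{sec:codes}
Throughout this section, $D\in[Q-1]$ is a multiple of $r-1$. The maps $z\mapsto z^D$ are exactly the characters $\F_Q^*\to\F_Q^*$ that are trivial on $\F_r^*$. Let $\F_q$ be any finite field of characteristic $p$ that contains all the values $z^D$.

\begin{definition}\label{def:code}
Let $(\bu,\bw)$ be a basis of $\F_Q^2$. For each $P\in B(\bu,\bw)$, choose $z_P\in\F_Q^*$ with $z_P\bv_P\in\F_r\bu+\F_r\bw$. Let $\bh(\bu,\bw)\in\F_q^n$ have entry $z_P^D$ at each $P\in B(\bu,\bw)$, and entry $0$ elsewhere. Let $H_D$ be the matrix whose rows are all these vectors, and let $\Cd_D$ be the linear code over $\F_q$ with parity-check matrix $H_D$.
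\end{definition}

The element $z_P$ is unique up to a factor in $\F_r^*$, so $z_P^D$ is well defined. For $D=Q-1$, the rows of $H_D$ are the ordinary incidence vectors of the circles.

It is convenient to regard codewords as functions. Let $\mathcal F$ be the space of all $F:\F_Q^2\to\F_Q$ such that $F(z\bv)=z^DF(\bv)$ for all $z\in\F_Q$ and $\bv\in\F_Q^2$. The map $F\mapsto(F(\bv_P))_P$ identifies $\mathcal F$ with $\F_Q^n$. For arbitrary $\bu,\bw\in\F_Q^2$, put
\[
\Sigma_F(\bu,\bw)=\sum_{\alpha,\beta\in\F_r}F(\alpha\bu+\beta\bw).
\]
If $(\bu,\bw)$ is a basis, then each point of the circle accounts for $r-1$ equal terms. Therefore
\[
\Sigma_F(\bu,\bw)=-\sum_{P\in B(\bu,\bw)}z_P^D\,F(\bv_P).
\]
The kernel of $H_D$ over $\F_Q$ is thus
\[
\mathcal K=\{F\in\mathcal F\mid \Sigma_F(\bu,\bw)=0\text{ for every basis }(\bu,\bw)\}.
\]
The rank of a matrix does not change under field extension, so $\dim\Cd_D=\dim\mathcal K$. Since $\Cd_D^\perp$ is the row space of $H_D$, we also have, in any field containing $\F_q$ and $\F_Q$,
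\begin{equation}\label{eq:orth}
\sum_Ph_PF(\bv_P)=0\qquad\text{for all }\bh\in\Cd_D^\perp\text{ and }F\in\mathcal K .
\end{equation}

We first determine the minimum-weight dual codewords. The proof uses only a tensor product subspace of $\mathcal K$, for which the description of the smallest dependent sets is essentially that of \cite{DLP}. We give a direct argument.

\begin{theorem}\label{thm:minwt}
Let $D=\sum_{i=0}^{m-1}d_ir^i$, where the $d_i$ are nonnegative integers with $\sum_id_i=r-1$ and $d_0,d_1\ge1$. Then $\Cd_D$ has dual distance $r+1$, and the supports of the minimum-weight codewords of $\Cd_D^\perp$ are exactly the circles. Moreover, $\Cd_D$ has minimum distance at least $\rho+1$.
\end{theorem}
\begin{proof}
Take any points $Z_1,\dots,Z_{r-1}$, not necessarily distinct. Give them labels $i_1,\dots,i_{r-1}$ so that each $i\in\{0,\dots,m-1\}$ is used $d_i$ times, and set
\begin{equation}\label{eq:product}
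F(\bv)=\prod_{\ell=1}^{r-1}\det(\bv,\bv_{Z_\ell})^{r^{i_\ell}}.
\end{equation}
Then $F\in\mathcal F$. Each factor is $\F_r$-linear in $\bv$, so for $\alpha,\beta\in\F_r$ the value $F(\alpha\bu+\beta\bw)$ is given by a form of degree $r-1$ in $(\alpha,\beta)$. By \eqref{eq:power}, such a form sums to zero over $\F_r^2$. Hence $F\in\mathcal K$.

Let $\bh\in\Cd_D^\perp$ be nonzero, with support $W$. Suppose that $|W|\le r$, and fix $P\in W$. Choose the points $Z_\ell$ different from $P$ so that they cover $W\setminus\{P\}$. Then the sum in \eqref{eq:orth} has exactly one nonzero term, which is impossible. The rows of $H_D$ have weight $r+1$, so $d^\perp=r+1$ and every circle is a minimum-weight support.

Now let $|W|=r+1$, and fix distinct $P,P'\in W$. For $Z\in W\setminus\{P,P'\}$, put
\[
\tau(Z)=\frac{\det(\bv_P,\bv_Z)}{\det(\bv_{P'},\bv_Z)}\in\F_Q^* .
\]
Then $Z$ is spanned by $\bv_P-\tau(Z)\bv_{P'}$. Use the $r-1$ points of $W\setminus\{P,P'\}$ in \eqref{eq:product}. For every permitted labelling, \eqref{eq:orth} gives
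\[
\prod_\ell\tau(Z_\ell)^{r^{i_\ell}}=-h_{P'}/h_P .
\]
Given two of these points $Z\ne Z'$, choose a labelling in which they have labels $0$ and $1$, and then exchange these two labels. Comparing the two products yields $(\tau(Z)/\tau(Z'))^{r-1}=1$, that is, $\tau(Z)/\tau(Z')\in\F_r^*$. It follows that $W=B(\bv_P,\tau(Z_1)\bv_{P'})$.

Finally, let $\bc\in\Cd_D$ be nonzero and of weight less than $n$. Choose $P,P'$ with $c_P\ne0$ and $c_{P'}=0$. Each of the $\rho$ circles through $P$ and $P'$ contains a further point of the support of $\bc$, and these points are distinct. So $\bc$ has weight at least $\rho+1$.
\end{proof}

We turn to the dimension. Let
\[
\Omega=\big\{(a,b)\mid 0\le a,b\le Q-1,\ \ a+b\in\{D,\,D+Q-1\}\big\}.
\]
The monomials $X^aY^b$ with $(a,b)\in\Omega$ are linearly independent elements of $\mathcal F$. There are $(D+1)+(Q-D)=n$ of them, so they form a basis.

Call $(a,b)\in\Omega$ \emph{splittable} if there are integers $0\le a'\le a$ and $0\le b'\le b$ such that
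\begin{equation}\label{eq:split}
\binom a{a'}\binom b{b'}\not\equiv0\pmod p,\qquad 0<a'+b'<a+b,\qquad (r-1)\mid a'+b'.
\end{equation}
Write $a_i,b_i,D_i$, for $0\le i<fm$, for the base-$p$ digits of $a,b,D$. For $j\in\mathbb Z/f\mathbb Z$, define
\[
\nu_j(a,b)=\sum_{i\equiv j\ (\mathrm{mod}\ f)}(a_i+b_i),\qquad
\sigma_j(a,b)=\frac1{r-1}\sum_{i=0}^{f-1}\nu_{j+i}(a,b)\,p^i .
\]
The last sum is positive and is congruent to $p^{-j}(a+b)\equiv0$ modulo $r-1$. Hence $\sigma_j(a,b)$ is a positive integer. The definition also gives $\nu_j=p\sigma_{j+1}-\sigma_j$.

The following lemma is a case of the digit criterion that underlies Hamada's formula; see \cite{Hamada,BS}.

\begin{lemma}\label{lem:split}
A pair $(a,b)\in\Omega$ is splittable if and only if $\sigma_j(a,b)\ge2$ for all $j$.
\end{lemma}
\begin{proof}
Consider a collection of tokens with $\nu_j$ tokens in class $j$, where a token in class $j$ has value $p^j$ modulo $r-1$. By Lucas' theorem, $(a,b)$ is splittable exactly when some nonempty proper subcollection has total value $0$ modulo $r-1$.

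Suppose that $\sigma_j=1$. After multiplication by $p^{-j}$, the values are represented by positive integers whose sum is $r-1$. So no such subcollection exists.

Suppose that $\sigma_j\ge2$ for all $j$. If the largest of these numbers, say $\sigma_{j+1}$, is at least $3$, then $\nu_j\ge3(p-1)\ge p$. Glue $p$ tokens of class $j$ into one token of class $j+1$, which has the same total value. This lowers $\sigma_{j+1}$ by one and leaves every other $\sigma_\ell$ unchanged. Repeating the step, we reach $\sigma_j=2$, and hence $\nu_j=2(p-1)$, for all $j$. Now select $p-1$ tokens from each class. Their total value is $r-1$, and undoing the gluing gives the required subcollection.
\end{proof}

For $(a,b)\in\Omega$, define $c_0\in\{0,1\}$ by $a+b+c_0=D+c_0Q$. Carrying out this addition in base $p$ produces \emph{carries} $c_i\in\{0,1\}$ with
\begin{equation}\label{eq:carry}
a_i+b_i+c_i=D_i+p\,c_{i+1}\quad(0\le i<fm),\qquad c_{fm}=c_0 .
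\end{equation}
Let $\kappa_j(a,b)$ be the sum of the $m$ carries $c_i$ with $0\le i<fm$ and $i\equiv j\pmod f$.

\begin{lemma}\label{lem:carry}
For all $(a,b)\in\Omega$ and all $j$, we have $\sigma_j(a,b)=\sigma_j(D,0)+\kappa_j(a,b)$.
\end{lemma}
\begin{proof}
Summing \eqref{eq:carry} over $i\equiv j\pmod f$ gives $\nu_j(a,b)-\nu_j(D,0)=p\kappa_{j+1}-\kappa_j$. Multiply the identity with index $j+i$ by $p^i$, and sum over $0\le i<f$. The right-hand sides telescope to $(r-1)\kappa_j$.
\end{proof}

We can now compute the rank of $H_D$ for every $D$.

\begin{theorem}\label{thm:dim}
The dimension of $\Cd_D$ equals the number of pairs $(a,b)\in\Omega$ for which there is an index $j$ with
\begin{equation}\label{eq:good}
\sigma_j(D,0)=1\quad\text{and}\quad\kappa_j(a,b)=0 .
\end{equation}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:split} and~\ref{lem:carry}, these are exactly the pairs that are not splittable. Write $\bu=(u_1,u_2)$ and $\bw=(w_1,w_2)$. The binomial theorem and \eqref{eq:power} give
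\begin{equation}\label{eq:expand}
\Sigma_{X^aY^b}(\bu,\bw)=\sum_{(a',b')}\binom a{a'}\binom b{b'}u_1^{a'}w_1^{a-a'}u_2^{b'}w_2^{b-b'},
\end{equation}
where the sum runs over the solutions of \eqref{eq:split}. All exponents are at most $Q-1$, and different quadruples $(a,b,a',b')$ give different monomials. Consequently, $\Sigma_F$ vanishes on \emph{all} pairs $(\bu,\bw)$ if and only if $F$ is a combination of monomials whose exponent pairs are not splittable. In particular, the function
\[
\phi(u,w)=\sum_{\alpha,\beta\in\F_r}(\alpha u+\beta w)^D\qquad(u,w\in\F_Q)
\]
is identically zero if and only if $(D,0)$ is not splittable.

Assume first that $(D,0)$ is not splittable. A pair of vectors that is not a basis has the form $(u\bv,w\bv)$, and $\Sigma_F(u\bv,w\bv)=\phi(u,w)F(\bv)=0$ for every $F\in\mathcal F$. Thus $\mathcal K$ consists of the functions $F$ for which $\Sigma_F$ vanishes on all pairs, and the theorem follows.

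Assume next that $(D,0)$ is splittable. Then no pair satisfies \eqref{eq:good}, and we must show that $\mathcal K=0$. The space $\mathcal K$ is invariant under the $p$-group of substitutions $(X,Y)\mapsto(X+cY,Y)$ with $c\in\F_Q$. If $\mathcal K\ne0$, then this group fixes some nonzero $F\in\mathcal K$, because the characteristic is $p$. There is then a constant $\eta$ such that $F(x,y)=\eta y^D$ whenever $y\neq0$.

Choose $u,w$ with $\phi(u,w)\ne0$. They are linearly independent over $\F_r$, since otherwise each value of $\alpha u+\beta w$ would occur a multiple of $r$ times. Hence $((0,u),(1,w))$ is a basis, and
\[
0=\Sigma_F((0,u),(1,w))=\eta\,\phi(u,w).
\]
So $\eta=0$, and $F$ is nonzero at only one point. The row of $H_D$ belonging to a circle through that point is not orthogonal to $F$, a contradiction.
\end{proof}

\begin{remark}\label{rem:rotate}
Let $D^{(j)}\in[Q-1]$ be congruent to $p^{-j}D$ modulo $Q-1$. Its base-$p$ digits are a cyclic rotation of those of $D$, and $(r-1)\sigma_j(D,0)$ is the sum of its base-$r$ digits. For $D=Q-1$, this gives $\sigma_j(D,0)=m$ for all $j$. So the ordinary incidence matrix has rank $n$ in characteristic $p$, and the weights in Definition~\ref{def:code} are indispensable.
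\end{remark}

\section{Codes of Rate Tending to One}\label{sec:rate}
We now choose $D$ so that $\sigma_j(D,0)=1$ for many indices $j$. Almost every pair in $\Omega$ then satisfies \eqref{eq:good} for at least one of them.

We use the following observation twice. Each $a\in\{0,\dots,Q-1\}$ other than $D$ is the first entry of exactly one pair in $\Omega$, and $a=D$ occurs in the two pairs $(D,0)$ and $(D,Q-1)$. Thus, if $(D,0)$ is not splittable, then
\begin{equation}\label{eq:counta}
n-\dim\Cd_D=\big|\{a\mid (a,b)\text{ is splittable for some }b\}\big| .
\end{equation}

Suppose that $p\nmid m$. Let $q>1$ be the least power of $p$ with $q\equiv1\pmod m$, and put
\[
e=\frac{q-1}m,\qquad T=\begin{pmatrix}e+1&q-e-1\\ e&q-e\end{pmatrix},
\]
with rows and columns indexed by $\{0,1\}$. Let $A$ be the matrix obtained from the Kronecker power $T^{\otimes m}$ by deleting the row and the column indexed by $(0,\dots,0)$. All entries of $A$ are positive, and we denote its largest eigenvalue by $\theta$. Let $\pi$ be the cyclic shift $(x_1,\dots,x_m)\mapsto(x_2,\dots,x_m,x_1)$.

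\begin{theorem}\label{thm:main}
With $m$, $q$ and $e$ as above, let $s\ge1$, $r=q^s$, $n=r^m+1$ and $D=(r^m-1)/m$. Then $\Cd_D$ is defined over $\F_q$. Over $\F_q$, and over every finite extension of it, $\Cd_D$ is an $[n,k,d]$ code with the following properties.
\begin{enumerate}[(i)]
\item The dual distance is $r+1$, and the supports of the minimum-weight dual codewords are exactly the blocks of the spherical geometry $S(3,r+1,r^m+1)$. Moreover, $d\ge\rho+1>r^{m-1}$.
\item The redundancy is
\begin{equation}\label{eq:trace}
n-k=\sum_{\mathbf x\in\{0,1\}^m\setminus\{\mathbf 0\}}(A^s)_{\mathbf x,\pi\mathbf x}\ \le\ (q^m-e^m)^s .
\end{equation}
\item As $s\to\infty$, we have $n-k=(1+o(1))\,\theta^s$.
\end{enumerate}
In particular, $n-k\le n^{\gamma}$ with $\gamma=\log(q^m-e^m)/\log(q^m)<1$, and $k/n\to1$ as $s\to\infty$.
\end{theorem}
\begin{proof}
For $z\in\F_Q^*$, the element $z^D$ is an $m$-th root of unity, so it lies in $\F_q$. All $m$ base-$r$ digits of $D$ equal $(r-1)/m$. Hence $r-1$ divides $D$, and Theorem~\ref{thm:minwt} gives (i).

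In the notation of Remark~\ref{rem:rotate}, we have $D^{(j)}=u(Q-1)/m$, where $u\in[m-1]$ satisfies $up^j\equiv1\pmod m$. The base-$r$ digits of this number all equal $u(r-1)/m$, so $\sigma_j(D,0)=u$. Therefore $\sigma_j(D,0)=1$ exactly when $p^j$ is a power of $q$.

It follows that \eqref{eq:good} involves only the carries of the addition $a+b+c_0=D+c_0Q$ performed in base $q$. Denote these by $\bar c_0,\dots,\bar c_{sm}$, where $\bar c_{sm}=\bar c_0$, and put
\[
\mathbf x_j=(\bar c_j,\bar c_{j+s},\dots,\bar c_{j+(m-1)s})\qquad(0\le j\le s).
\]
Then $\mathbf x_s=\pi\mathbf x_0$. By Theorem~\ref{thm:dim}, $n-k$ is the number of pairs in $\Omega$ for which all of $\mathbf x_0,\dots,\mathbf x_s$ are nonzero.

Every base-$q$ digit of $D$ equals $e$. For $c,c'\in\{0,1\}$, the number of digit pairs $(\bar a,\bar b)\in\{0,\dots,q-1\}^2$ with
\begin{equation}\label{eq:digit}
\bar a+\bar b+c=e+qc'
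\end{equation}
is $T_{c,c'}$. A given cyclic sequence of carries therefore arises from exactly
\[
\prod_{i=0}^{sm-1}T_{\bar c_i,\bar c_{i+1}}=\prod_{j=0}^{s-1}(T^{\otimes m})_{\mathbf x_j,\mathbf x_{j+1}}
\]
pairs in $\Omega$. Summing over the sequences in which no $\mathbf x_j$ is zero proves the equality in \eqref{eq:trace}.

If $\bar a<e$, then the left side of \eqref{eq:digit} is less than $e+q$, which forces $c'=0$. So if, for some $0\le j<s$, the $m$ base-$q$ digits of $a$ in the positions congruent to $j$ modulo $s$ are all less than $e$, then $\mathbf x_{j+1}=\mathbf 0$. Exactly $(q^m-e^m)^s$ values of $a$ avoid this for every $j$. Now \eqref{eq:counta} gives the inequality in \eqref{eq:trace}.

By the Perron--Frobenius theorem, $\theta^{-s}A^s$ tends to $\boldsymbol\xi\boldsymbol\zeta^{\mathsf T}$, where $\boldsymbol\xi$ and $\boldsymbol\zeta$ are positive right and left eigenvectors with $\boldsymbol\zeta^{\mathsf T}\boldsymbol\xi=1$. The matrix $A$ is invariant under $\pi$, so by uniqueness $\boldsymbol\zeta$ is invariant too. Hence $\theta^{-s}(n-k)$ tends to $\sum_{\mathbf x}\xi_{\mathbf x}\zeta_{\pi\mathbf x}=1$, which proves (iii).
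\end{proof}

\begin{remark}\label{rem:fields}
Every finite field of characteristic $p$ whose multiplicative group has order divisible by $m$ is an extension of this $\F_q$. Taking $m=q-1$, we obtain over every field $\F_q\neq\F_2$ a family of rate tending to one with $d^\perp=1+(n-1)^{1/(q-1)}$. If we also let $q\to\infty$ with $s=q^{q}$, then \eqref{eq:trace} gives $(n-k)/n\le\exp(-q)$. In this regime $d^\perp=n^{o(1)}$, while the alphabet size satisfies $q\le\log_2\log_2n$.
\end{remark}

\begin{remark}
Within Definition~\ref{def:code}, the condition $m\mid q-1$ is necessary for an alphabet $\F_q\subseteq\F_r$. Indeed, if all $z^D$ lie in such a field, then each $D^{(j)}$ is a multiple of $(Q-1)/(q-1)$. Its base-$q$ digits are then all equal, say to $e_j$, and $\sigma_j(D,0)=me_j/(q-1)$. By Theorem~\ref{thm:dim}, the code is zero unless $me_j=q-1$ for some $j$.
\end{remark}

The same minimum-weight dual supports can be had at every smaller rate.

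\begin{corollary}\label{cor:alldim}
In the setting of Theorem~\ref{thm:main}, let $k'$ be an integer with $(r+1)(sm+2)\le k'\le k$. Then there is an $[n,k']$ code over $\F_q$ whose minimum-weight dual supports are exactly the circles.
\end{corollary}
\begin{proof}
Choose $k'$ codewords of $\Cd_D$ independently and uniformly. A fixed vector outside $\Cd_D^\perp$ is orthogonal to all of them with probability $q^{-k'}$. The number of nonzero vectors of weight at most $r+1$ is less than $(qn)^{r+1}\le q^{k'}$. So, for some choice, every vector of weight at most $r+1$ that is orthogonal to the chosen codewords lies in $\Cd_D^\perp$. Any $k'$-dimensional subcode of $\Cd_D$ containing them has the required property.
\end{proof}

If the alphabet is allowed to grow, no relation between $p$ and $m$ is needed.

\begin{theorem}\label{thm:all}
Let $p$ be any prime, let $m,f\ge2$, and let $r=p^f$ and $n=r^m+1$. There is an explicit $[n,k]$ code over $\F_{r^m}$ whose minimum-weight dual supports are exactly the blocks of the spherical geometry $S(3,r+1,n)$, and for which
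\[
n-k\le(n-1)\big(1-p^{-m^2}\big)^{\lfloor f/m\rfloor}.
\]
In particular, its rate tends to one when $p$ and $m$ are fixed and $f\to\infty$.
\end{theorem}
\begin{proof}
Arrange the base-$p$ digit positions in an $m\times f$ array, with position $j+fi$ in row $i$ and column $j$. Let $D$ have the digit $p-1$ in row $j\bmod m$ of each column $j$, and zeros elsewhere. Then $D$ satisfies the hypothesis of Theorem~\ref{thm:minwt}, and $\sigma_j(D,0)=1$ for all $j$.

For $0\le u<\lfloor f/m\rfloor$, consider the group of columns $um,\dots,um+m-1$. Suppose that all $m^2$ digits of $a$ in this group are zero. In each row, the group contains a position where $D$ has the digit $p-1$. There the left side of \eqref{eq:carry} is at most $p<2p-1$, so the outgoing carry is zero. At each later position of the group in that row, the left side is at most $p-1$, so the carry stays zero. Hence $\kappa_{(u+1)m}(a,b)=0$, and $(a,b)$ is not splittable.

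The number of values of $a$ having a nonzero digit in every group is $Q(1-p^{-m^2})^{\lfloor f/m\rfloor}$. The result follows from \eqref{eq:counta}.
\end{proof}

We close this section with a lower bound on the redundancy that holds for all choices of coefficients. Its proof adapts the rank arguments of Bruen and Ott \cite{BO} and Hillebrandt \cite{Hill}, which concern matrices of zeros and ones.

\begin{theorem}\label{thm:lower}
Let $\Cd$ be an $[n,k]$ linear code over any field. Suppose that every block of a Steiner system $S(3,r+1,n)$ is the support of a codeword of $\Cd^\perp$. Then
\[
(n-k)^2\ge\frac{(n-1)(n-r-2)}{r}.
\]
In particular, if $n=r^m+1$ with $m\ge2$ and $r\to\infty$, then $n-k\ge(1-o(1))\,n^{1-1/(2m)}$.
\end{theorem}
\begin{proof}
Fix a point and delete it from the blocks that contain it. We obtain the $N=(n-1)(n-2)/(r(r-1))$ blocks of an $S(2,r,n-1)$, which we call lines. Deleting the same coordinate from the corresponding dual codewords gives a matrix $H$ of rank at most $n-k$, with $H_{\ell,P}\ne0$ exactly when $P\in\ell$.

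Define a matrix $M$, with rows and columns indexed by the $Nr$ incident pairs $(P,\ell)$, by
\[
M_{(P,\ell),(P',\ell')}=H_{\ell,P'}\,H_{\ell',P}.
\]
It is the entrywise product of two matrices of rank at most $n-k$, so its rank is at most $(n-k)^2$. An entry can be nonzero only if $P$ and $P'$ lie on both lines, which forces $P=P'$ or $\ell=\ell'$.

Let $M_1$ keep the entries of $M$ with $P=P'$, and let $M_2$ keep those with $\ell=\ell'$, all other entries being replaced by zero. Then $M_1$ is a direct sum of $n-1$ matrices of rank one, and $M_2$ is a direct sum of $N$ such matrices. The matrix $M_1+M_2-M$ is diagonal, with nonzero entries $H_{\ell,P}^2$. Therefore $Nr\le(n-1)+N+(n-k)^2$, which is the stated inequality.
\end{proof}

\section{Applications: High-Rate Codes Attaining the Upper Bound}\label{sec:app}
For the codes of Section~\ref{sec:rate}, the criterion of \cite{YCB} shows that \eqref{eq:bound} is attained for one or two objects. We now describe all achievable demands on such sets, and on much larger sets when $m\ge3$. The proof perturbs the Gram matrix of a design, a technique that Dukes \cite{Dukes} used for fractional decompositions.

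\begin{theorem}\label{thm:srr}
Let $\Cd$ be an $[n,k]$ linear code whose minimum-weight dual supports form a Steiner system $S(3,r+1,r^m+1)$ with $m\ge2$. Let $G$ be a systematic generator matrix of $\Cd$, and let $I\subseteq[k]$ have cardinality $t$, where $1\le t\le r^{m-2}+1$. A demand vector $\boldsymbol\lambda$ that vanishes outside $I$ is achievable if and only if
\begin{equation}\label{eq:region}
\sum_{i\in I}\Big(\min\{\lambda_i,1\}+r\max\{\lambda_i-1,0\}\Big)\le n .
\end{equation}
Consequently,
\[
\Big(\sum_{i\in I}\lambda_i\Big)^*=t+\frac{n-t}r .
\]
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:ddb}. For sufficiency, fix $i\in I$ and $J\subseteq I\setminus\{i\}$, and put $V=[n]\setminus(J\cup\{i\})$. We first construct an allocation for object $i$ that has load $1$ on $V$ and load $0$ elsewhere.

The sets $B\setminus\{i\}$, where $B$ is a block through $i$, are minimal recovery sets of size $r$ for object $i$. Call them lines. Every server other than $i$ lies on $\rho$ lines, and any two such servers lie on exactly one line. Let $L$ be the incidence matrix whose rows are the lines disjoint from $J$ and whose columns are indexed by $V$. Then
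\[
L^{\mathsf T}L=(\rho-1)\,\mathrm{Id}+\mathbf 1\mathbf 1^{\mathsf T}-E,
\]
where $E_{v,v'}$ is the number of lines that contain $v$ and $v'$ and meet $J$.

A server in $V$ lies on at most $|J|$ lines meeting $J$, and each of these has at most $r-1$ points in $V$. So $E$ is nonnegative, with row sums at most
\[
(r-1)|J|<r^{m-1}\le\rho-1 .
\]
The series $\mathbf z=\sum_{j\ge0}(\rho-1)^{-j-1}E^j\mathbf 1$ therefore converges to a positive vector satisfying $((\rho-1)\mathrm{Id}-E)\mathbf z=\mathbf 1$. It follows that
\[
L^{\mathsf T}(L\mathbf z)=(1+\mathbf 1^{\mathsf T}\mathbf z)\,\mathbf 1 .
\]
The nonnegative weights $L\mathbf z/(1+\mathbf 1^{\mathsf T}\mathbf z)$ on the lines give the desired allocation.

Now let $\boldsymbol\lambda$ satisfy \eqref{eq:region}. Serve the rate $\min\{\lambda_i,1\}$ through $\{i\}$ for each $i\in I$. The remaining capacity of server $v$ is $\delta_v=1-\min\{\lambda_v,1\}$ if $v\in I$, and $\delta_v=1$ otherwise. Put $S=\frac1r\sum_v\delta_v>0$. Then \eqref{eq:region} states that $\sum_{i\in I}\max\{\lambda_i-1,0\}\le S$.

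Let $\lambda_i>1$, so that $\delta_i=0$. Form $J$ at random by including each $j\in I\setminus\{i\}$ with probability $1-\delta_j$, and average the allocations constructed above. The result is an allocation for object $i$ with load exactly $\delta_v$ on each server $v$. It uses only sets of size $r$, so its total rate is $S$. Multiply it by $(\lambda_i-1)/S$, and add the results over all $i$ with $\lambda_i>1$. This meets the remaining demand with load at most $\delta_v$ on each server $v$.

Finally, setting $\lambda_i=1+(n-t)/(tr)$ for $i\in I$ satisfies \eqref{eq:region} and attains \eqref{eq:bound}.
\end{proof}

\begin{remark}\label{rem:pairs}
A Steiner system of strength two would not suffice. Suppose that the minimum-weight dual supports form an $S(2,d^\perp,n)$ with $d^\perp\ge3$, and let $I=\{i,j\}$. Equality in \eqref{eq:bound} requires that every server be saturated, that $\{i\}$ and $\{j\}$ each carry rate one, and that all other recovery sets in use serve $i$ or $j$ and have size $d^\perp-1$. Let $v$ be a third point of the block through $i$ and $j$. Every such set containing $v$ comes from this block, so it also contains one of the saturated servers $i$ and $j$. Hence $v$ is idle, and equality fails.
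\end{remark}

Combining Theorems~\ref{thm:main} and~\ref{thm:srr} answers the question raised in the introduction.

\begin{corollary}\label{cor:final}
For every $\varepsilon>0$ and every prime $p$, there are a finite field $\F_q$ of characteristic $p$, a constant $\gamma<1$, and an explicit infinite family of $[n,k,d]$ codes over $\F_q$ with the following properties.
\begin{enumerate}[(i)]
\item The parameters satisfy $n-k\le n^\gamma$ and $d\ge n^{1-\varepsilon}$.
\item The minimum-weight dual codewords support a Steiner $3$-design.
\item For every systematic generator matrix and every nonempty set of $t\le n^{1-\varepsilon}$ objects, the maximum aggregate service rate equals \eqref{eq:bound} and exceeds $n^{1-\varepsilon}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $m>\max\{2,2/\varepsilon\}$ with $p\nmid m$, and take the codes of Theorem~\ref{thm:main}. For all large $s$ we have $r^{m-2}\ge n^{1-\varepsilon}$, so Theorem~\ref{thm:srr} applies to every such set.
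\end{proof}

We illustrate the construction over the two smallest possible alphabets. The entry $(T^\ell)_{0,0}$ counts the pairs of nonnegative integers with sum $(q^\ell-1)/m$. Inclusion and exclusion over the indices $j$ with $\mathbf x_j=\mathbf 0$ in the proof of Theorem~\ref{thm:main} therefore give
\begin{equation}\label{eq:ie}
k=\sum_{\emptyset\ne U\subseteq\mathbb Z/s\mathbb Z}(-1)^{|U|-1}\prod_{\ell}\Big(1+\frac{q^\ell-1}m\Big)^m,
\end{equation}
where $\ell$ runs over the $|U|$ gaps between cyclically consecutive elements of $U$.

\begin{enumerate}
\item[(I)] \textbf{Ternary codes.} Let $q=3$ and $m=2$. The design is the Miquelian inversive plane $S(3,3^s+1,9^s+1)$. With the states ordered as $01,10,11$, we have
\[
A=\begin{pmatrix}4&1&2\\1&4&2\\2&2&4\end{pmatrix}.
\]
The eigenvector $(1,-1,0)$ has eigenvalue $3$ and is negated by $\pi$. The other two eigenvectors are fixed by $\pi$, and their eigenvalues are the roots of $x^2-9x+12$. Thus \eqref{eq:trace} becomes
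\[
n-k=\Big(\frac{9+\sqrt{33}}2\Big)^s+\Big(\frac{9-\sqrt{33}}2\Big)^s-3^s=O(n^{0.91}).
\]
Any two distinct objects satisfy $(\lambda_i+\lambda_j)^*=3^s+2-3^{-s}$. Table~\ref{tab:3} lists the first members of the family.

\item[(II)] \textbf{Quaternary codes.} Let $q=4$ and $m=3$. The design is $S(3,4^s+1,64^s+1)$, and Theorem~\ref{thm:srr} covers every set of at most $4^s+1$ objects. The binary Reed--Muller code $\mathrm{RM}(2s-1,6s)$ has length $n-1$ and dual distance $d^\perp-1$, so its service rate for two objects is asymptotically the same. Its rate tends to zero, whereas the rate of $\Cd_D$ tends to one, although slowly. Table~\ref{tab:4} compares the dimensions, using \eqref{eq:ie}.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{crrrc}
\hline
$s$&$n$&$k$&$d^\perp$&$k/n$\\
\hline
1&10&4&4&0.40\\
2&82&34&10&0.41\\
3&730&352&28&0.48\\
4&6562&3682&82&0.56\\
5&59050&37504&244&0.64\\
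6&531442&371602&730&0.70\\
\hline
\end{tabular}
\caption{The ternary codes of Theorem~\ref{thm:main} with $m=2$.}\label{tab:3}
\end{table}

\begin{table}[h]
\centering
\begin{tabular}{crrrr}
\hline
$s$&$n$&$k$&$d^\perp$&$\dim\mathrm{RM}(2s-1,6s)$\\
\hline
1&65&8&5&7\\
2&4097&368&17&299\\
3&262145&27272&65&12616\\
4&16777217&2161376&257&536155\\
\hline
\end{tabular}
\caption{The quaternary codes of Theorem~\ref{thm:main} with $m=3$.}\label{tab:4}
\end{table}

\section{Conclusion and Future Work}
Weighting the incidence matrix of a spherical geometry by a suitable character turns a matrix of full rank into one of rank $o(n)$, and the circles remain the only minimum-weight supports in its row space. Over every finite field other than $\F_2$, this yields codes of rate tending to one that satisfy the design criterion with strength three and have polynomially large, exactly known service rates.

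Several questions are not settled here. Our alphabet must grow as $\varepsilon$ decreases in Corollary~\ref{cor:final}, and we do not know whether one field, in particular $\F_2$, can serve for every $\varepsilon$. We also do not know whether the minimum-weight dual codewords can support a $4$-design when $k/n\to1$ and $d^\perp\le n^{\varepsilon}$ for small $\varepsilon$. Finally, Theorems~\ref{thm:main} and~\ref{thm:lower} leave a gap in the least possible redundancy. For the inversive planes of order $3^s$ considered above, its exponent lies between $0.75$ and $0.91$.

\begin{thebibliography}{99}
\bibitem{Aktas} M. Akta\c{s}, G. Joshi, S. Kadhe, F. Kazemi, and E. Soljanin, ``Service rate region: A new aspect of coded distributed system design,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{Alfarano} G. N. Alfarano, A. Ravagnani, and E. Soljanin, ``Dual-code bounds on multiple concurrent (local) data recovery,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022.
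\bibitem{BS} M. Bardoe and P. Sin, ``The permutation modules for $GL(n+1,\F_q)$ acting on $\mathbb P^n(\F_q)$ and $\F_q^{n+1}$,'' \emph{J. London Math. Soc.}, vol.~61, 2000.
\bibitem{BJL} T. Beth, D. Jungnickel, and H. Lenz, \emph{Design Theory}, 2nd ed., vol.~I. Cambridge Univ. Press, 1999.
\bibitem{Betten} A. Betten, ``Twisted tensor product codes,'' \emph{Des. Codes Cryptogr.}, vol.~47, 2008.
\bibitem{BO} A. A. Bruen and U. Ott, ``On the $p$-rank of incidence matrices and a question of E. S. Lander,'' \emph{Contemp. Math.}, vol.~111, 1990.
\bibitem{CD} A. Couvreur and I. Duursma, ``Evaluation codes from smooth quadric surfaces and twisted Segre varieties,'' \emph{Des. Codes Cryptogr.}, vol.~66, 2013.
\bibitem{DT} C. Ding and C. Tang, ``Infinite families of near MDS codes holding $t$-designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{Dukes} P. Dukes, ``Rational decomposition of dense hypergraphs and some related eigenvalue estimates,'' \emph{Linear Algebra Appl.}, vol.~436, 2012.
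\bibitem{DLP} N. Durante, G. Longobardi, and V. Pepe, ``$(d,\boldsymbol\sigma)$-Veronese variety and some applications,'' \emph{Des. Codes Cryptogr.}, vol.~91, 2023.
\bibitem{GKS} A. Guo, S. Kopparty, and M. Sudan, ``New affine-invariant codes from lifting,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2013.
\bibitem{Hamada} N. Hamada, ``The rank of the incidence matrix of points and $d$-flats in finite geometries,'' \emph{J. Sci. Hiroshima Univ. Ser. A-I}, vol.~32, 1968.
\bibitem{Hill} G. Hillebrandt, ``The $p$-rank of $(0,1)$-matrices,'' \emph{J. Combin. Theory Ser. A}, vol.~60, 1992.
\bibitem{Liu} Q. Liu, C. Ding, S. Mesnager, C. Tang, and V. D. Tonchev, ``On infinite families of narrow-sense antiprimitive BCH codes admitting 3-transitive automorphism groups and their consequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{Ly} H. Ly and E. Soljanin, ``Maximal achievable service rates of codes and connections to combinatorial designs,'' preprint, 2025.
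\bibitem{TD} C. Tang and C. Ding, ``An infinite family of linear codes supporting 4-designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{WWH} L. Wang, H. Wu, and S. Hu, ``3-designs from $\mathrm{GL}_2(\F_q)$-invariant subspaces of $\F_q[X,Y]_k$,'' arXiv:2604.21183, 2026.
\bibitem{WQH} H. Wei, S. Qiang, and S. Hong, ``On almost MDS codes holding $(n-k-1)$-designs and an open problem on Witt design,'' arXiv:2610.29744, 2026.
\bibitem{YCB} M. Yadav, P. Choudhary, and M. Bhaintwal, ``Bounds on the service rates of linear codes and their connections to combinatorial designs,'' arXiv:2610.26683, 2026.
\end{thebibliography}
\end{document}
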